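# Stable Dissensus on Undirected Transitive Networks: Sharp Minority Bounds for Two Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unevenly identical competitive agents can split in the two-option nonlinear opinion dynamics of Bizyaeva, Franci and Leonard. We assume tanh saturation, no inputs, a connected undirected vertex-transitive graph, and self-reinforcement at most half of an agent's total competitive coupling. Every stable equilibrium satisfies a one-sided form of Stein's Gaussian identity. Conversely, every zero-mean histogram that satisfies the underlying inequalities strictly is realized, to any accuracy, on some such graph. As attention decreases to the opinion-forming threshold, each option retains asymptotically at least $2/\sqrt3-1\approx15.47\%$ of the agents, and this constant is optimal. At $1+\varepsilon$ times the threshold, the smallest stable minority over graphs with $\lambda_{max}/|\lambda_{min}|\le\chi$ is, up to absolute constant factors,
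$$\min\Big\{1,\ \frac1\chi+\frac{\log(1+\chi)}{\varepsilon\chi}\Big\}.$$

## I. Introduction

Competition among networked agents divides a group into camps. When the options are tasks for a robot swarm [5], the camp sizes are the allocation. When the options are candidates, the camp sizes are the vote.

In the model of Bizyaeva, Franci and Leonard [1], competitive agents form opinions when their attention crosses a threshold. If the symmetries of the network can map any agent to any other, the bifurcation is along the *dissensus* space, where the average opinion is neutral [1, Section IV-D]. A neutral average, however, is compatible with a few strongly opinionated agents opposing everyone else.

This leads to three questions. Which distributions of opinions can a transitive network hold stably? Does symmetry guarantee a minority of definite size? If so, how far above the threshold does the guarantee last?

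The closest earlier work is [2]. It extends dissensus to regular graphs, and its Theorem 6 gives an even split on transitive graphs whose least adjacency eigenvalue is simple. For multiple eigenvalues it reports heterogeneous patterns, and it defers the analysis of stability. Symmetry and synchrony methods identify distinguished dissensus branches, including ones with moderates and extremists [3], [4]. In a different model on the complete graph, stable two-camp states have camps of between one third and two thirds of the group [6]. Recent work treats large networks through graphons [7]. We know of no earlier description of the stable opinion distributions, or sharp bound on the minority, over all transitive graphs.

Our contributions concern two options, tanh saturation, zero inputs, and the undirected transitive networks of Assumption 1.

1) We prove two inequalities for every stable distribution of opinions. For zero-mean histograms, their strict forms suffice for approximate realization (Theorems IV.1 and IV.2).

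2) We show that stable patterns at the bifurcation have mean zero and kurtosis at most 3. Every zero-mean histogram of kurtosis below 3 is, approximately and up to a nonzero factor, the *only* stable onset histogram of some network (Theorem V.2). This yields the optimal minority $2/\sqrt3-1$.

3) We find the order of the smallest minority at every attention level above the threshold (Theorems V.1 and V.3). The bounds involve neither the number of agents nor a spectral gap.

Several tools are borrowed. Averaging a stability inequality over a symmetric family of perturbations is classical in geometry [8]. The sharp passage from fourth moments to sign probabilities, with its constant $2\sqrt3-3$, is from [9], [10]. Our constructions use random Cayley graphs, in the spirit of [12], and the spectrum of random transpositions [13].

Sections II and III fix the notation and the model. Section IV treats opinion distributions and Section V treats the minority. Section VI concludes. The longer proofs are in the Appendix.

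## II. Notation

Scalar functions act on vectors entrywise. We write $\mathbb E$ and $\mathbb P$ for the average and the proportion over the entries of a vector. The *kurtosis* of $\mathbf x\ne0$ is $\mathbb E\mathbf x^4/(\mathbb E\mathbf x^2)^2$, and its *minority* is
$$\mu(\mathbf x)=\min\{\mathbb P(\mathbf x>0),\ \mathbb P(\mathbf x<0)\}.$$
We say $\mathbf x$ has *histogram within $\delta$ of* $\mathbf w\in\mathbb R^n$ if its entries can be divided into $n$ classes of equal size, with those in class $i$ within $\delta$ of $w_i$.

The vector of ones is $\mathbf 1$, the coordinate vectors are $\mathbf e_j$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\succeq$ and $\succ$ order symmetric matrices. The symmetric group on $n$ symbols is $\mathfrak S_n$. Graphs are finite, undirected, unweighted and without loops.

## III. Competitive Opinion Dynamics on Transitive Networks

### A. The Model

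Fix $d>0$, $\alpha\ge0$ and $\gamma<0$. The homogeneous two-option model of [1, Section IV-C], with tanh saturation and no inputs, is
$$\dot x_i=-dx_i+u\tanh\Big(\alpha x_i+\gamma\sum_ja_{ij}x_j\Big),\tag{1}$$
where $A=[a_{ij}]$ is an adjacency matrix. The neutral state loses stability at $u_d=d/(\alpha+\gamma\lambda_{min})$, where $\lambda_{min}$ is the least eigenvalue of $A$.

**Assumption 1.** The graph is connected and vertex-transitive, and its degree $k\ge1$ satisfies $\alpha\le|\gamma|k/2$.

We call such a graph a *transitive network*. Its *spectral ratio* is $k/|\lambda_{min}|\in[1,k]$. Our constructions work for every fixed choice of $d,\alpha,\gamma$.

We measure opinions in units of $u/d$ and time in units of $1/d$. Then (1) becomes
$$\dot{\mathbf x}=-\mathbf x+\tanh(M\mathbf x),\qquad M=\frac ud(\alpha I+\gamma A).\tag{2}$$
The largest eigenvalue of $M$ is
$$r=u/u_d=1+\varepsilon,$$
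and we take $\varepsilon>0$ unless stated otherwise. The least eigenvalue is $-s$, with eigenvector $\mathbf 1$, where $s=\frac ud(|\gamma|k-\alpha)>0$. By Assumption 1, the absolute row sums of $M$ are at most $3s$. Hence, if the spectral ratio is at most $\chi$,
$$r/3\le s\le r\chi.\tag{3}$$

### B. Stable Equilibria

Let $g=\operatorname{artanh}$ and $D(\mathbf x)=\operatorname{diag}g'(\mathbf x)$, where $g'(x)=1/(1-x^2)$. Note that $g'(x)>g(x)/x>1$ for $0<|x|<1$. The equilibria of (2) are the solutions of $g(\mathbf x)=M\mathbf x$, and the Jacobian at an equilibrium is $-D^{-1}(D-M)$.

We call an equilibrium *stable* if no eigenvalue of the Jacobian has positive real part. This is equivalent to $D(\mathbf x)\succeq M$, and it includes every Lyapunov stable equilibrium. If $D(\mathbf x)\succ M$, the equilibrium is exponentially stable.

Stable equilibria exist. The Hopfield energy [14] $\sum_i\int_0^{x_i}g-\frac12\mathbf x^TM\mathbf x$ attains its minimum over the closed cube $|x_i|\le1$ at an interior point, and this point is a stable equilibrium. Since $r>1$, the origin is not stable.

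## IV. Distribution of Opinions at Stable Equilibria

### A. Stability Forces a Stein Inequality

**Theorem IV.1 (Stein Inequality).** *Every stable equilibrium $\mathbf x$ of (2) on a transitive network satisfies*
$$\frac{\mathbb E[\mathbf xg(\mathbf x)]}{\mathbb E\mathbf x^2}\ \le\ r\ \le\ \mathbb Eg'(\mathbf x).\tag{4}$$
*Moreover,*
$$\mathbb E[g(\mathbf x)+s\mathbf x]=0,\qquad \mathbb E\,\frac1{g'(\mathbf x)+s}\le\frac1{r+s}.\tag{5}$$

*Proof.* Multiplying $g(\mathbf x)=M\mathbf x$ by $\mathbf x^T$ and by $\mathbf 1^T$ gives the first parts of (4) and (5).

Let $\mathbf v$ be a unit eigenvector of $M$ with eigenvalue $r$. Stability gives
$$D+sI\succeq M+sI\succeq(r+s)\mathbf v\mathbf v^T.$$
Testing this on $(D+sI)^{-1}\mathbf v$ gives $c\ge(r+s)c^2$, where $c=\mathbf v^T(D+sI)^{-1}\mathbf v>0$. Thus
$$\sum_i\frac{v_i^2}{g'(x_i)+s}\le\frac1{r+s}.$$
Keep $\mathbf x$ fixed and average this inequality over the images of $\mathbf v$ under all graph automorphisms. By transitivity the weights $v_i^2$ become uniform, which proves (5). Jensen's inequality then gives $\mathbb Eg'(\mathbf x)\ge r$. ∎

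**Remark IV.1.** Eliminating $r$ from (4) gives $\mathbb E[\mathbf xg(\mathbf x)]\le\mathbb E\mathbf x^2\,\mathbb Eg'(\mathbf x)$. Stein's identity [11] states that a centered Gaussian gives equality here for all smooth test functions with bounded derivative.

### B. The Strict Inequalities Suffice

Apart from the cases of equality, (4) is the only obstruction to approximating a dissensus histogram.

**Theorem IV.2 (Realization).** *Let $\mathbf w\in(-1,1)^n$ be nonzero with $\mathbb E\mathbf w=0$, and suppose that*
$$\frac{\mathbb E[\mathbf wg(\mathbf w)]}{\mathbb E\mathbf w^2}<r<\mathbb Eg'(\mathbf w).$$
*For every $\delta>0$ there is a transitive network on which (2), at $u=ru_d$, has an exponentially stable equilibrium with histogram within $\delta$ of $\mathbf w$.*

The proof is in Appendix C.

## V. Size of the Minority

For $\varepsilon>0$ and $\chi\ge1$ define
$$p_*=\frac2{\sqrt3}-1,\qquad \eta=\frac{\varepsilon\chi}{\log(1+\chi)},\qquad \Psi=\min\Big\{1,\frac1\chi+\frac1\eta\Big\}.$$

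### A. A Lower Bound at Every Attention Level

**Theorem V.1 (Guaranteed Minority).** *Let $\mathbf x$ be a stable equilibrium of (2) at $u=(1+\varepsilon)u_d$, on a transitive network with spectral ratio at most $\chi$.*

*A.* ***Near the bifurcation.*** *If $\varepsilon\le1/4$, then $\varepsilon/(1+6\eta)\le\mathbb E\mathbf x^2\le3\varepsilon$, the kurtosis of $\mathbf x$ is at most $3(1+6\eta)$, and*
$$\mu(\mathbf x)\ge p_*\,\frac{1-3\varepsilon}{1+6\eta}.$$

*B.* ***Arbitrary attention.*** *For every $\varepsilon>0$, $\mu(\mathbf x)\ge\Psi/720$.*

The proof is in Appendix A. Since the spectral ratio is at most the degree, part A is uniform over transitive networks of bounded degree, however large they are.

### B. The Optimal Constant at the Bifurcation

Fix a transitive network. An *onset pattern* is a limit of vectors $\mathbf x/\sqrt\varepsilon$ along a sequence of stable equilibria with $\varepsilon\downarrow0$. By Theorem V.1, every such sequence has a convergent subsequence, and its limit is nonzero.

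**Theorem V.2 (Onset Patterns).**

*A. Every onset pattern of a transitive network has mean zero and kurtosis at most 3.*

*B. Let $\mathbf w\in\mathbb R^n$ be nonzero, with mean zero and kurtosis less than 3, and let $\delta>0$. There is a transitive network on which every onset pattern, after multiplication by a nonzero scalar, has histogram within $\delta$ of $\mathbf w$.*

The proof is in Appendix D.

**Corollary V.2.1 (Optimal Minority).** *On every transitive network, stable equilibria satisfy $\liminf_{\varepsilon\downarrow0}\mu(\mathbf x)\ge p_*$. For every $p>p_*$ there is a transitive network on which, for all sufficiently small $\varepsilon>0$, every stable equilibrium has no neutral agent and satisfies $\mu(\mathbf x)<p$.*

*Proof.* The first claim follows from Theorem V.1.

Let $t_*=(1+\sqrt3)/2$ and $p_*<p_1<\min\{p,1/4\}$. Put mass $p_1$ at $t_*$, mass $p_1t_*$ at $-1$, and the remaining mass at $0$. This distribution has mean zero and kurtosis
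$$\frac{1-t_*+t_*^2}{p_1t_*(1+t_*)}=\frac{3p_*}{p_1}<3.$$
Move the atom at $0$ slightly to the left, replace the masses by nearby rationals, and adjust the positive atom to restore mean zero. This gives a vector $\mathbf w$ with no zero entry, kurtosis below 3, and $\mu(\mathbf w)<p$.

Apply Theorem V.2.B with $\delta<\min_i|w_i|$. Every onset pattern then has no zero entry and has minority $\mu(\mathbf w)$. By compactness, the same holds for all stable equilibria when $\varepsilon$ is small. ∎

**Example V.1 (Regularity is not enough).** Take the complement of the disjoint union of a triangle and an $(N-3)$-cycle, with $N\ge7$. This graph is regular, so its bifurcation is along the dissensus space. Its least eigenvalue is $-3$ and is simple. The eigenvector equals $N-3$ on the triangle and $-3$ elsewhere. The stable pitchfork branches of [1, Section IV-C] therefore have a minority of three agents out of $N$.

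### C. Loss of the Minority Away from the Bifurcation

**Theorem V.3 (Matching Construction).** *For every $\varepsilon>0$ and $\chi\ge1$ there is a transitive network with spectral ratio at most $\chi$ on which (2), at $u=(1+\varepsilon)u_d$, has an exponentially stable equilibrium $\mathbf x$ with no neutral agent and*
$$\mu(\mathbf x)\le5000\,\Psi.$$

The proof is in Appendix E. In the construction, a small population of nearly saturated agents suppresses the unstable modes of a large, nearly neutral population. Saturating an agent until $g'(x)$ is of order $s$ requires a social input $g(x)$ of order only $\log s$. This is the source of the logarithm in $\Psi$.

**Remark V.1.** By Theorems V.1 and V.3, as $\chi\to\infty$ the guaranteed minority stays bounded away from zero if and only if $\varepsilon=O(\log\chi/\chi)$. In particular, at any fixed $u/u_d>1$, the infimum of the stable minority over all transitive networks is zero.

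## VI. Final Remarks

At the bifurcation, transitive symmetry guarantees more than the neutral average found in [1]. It bounds the kurtosis of stable patterns by the Gaussian value, and so rules out splits more uneven than about 85 to 15. Our constructions show that neither this constant nor the order of its range of validity can be improved.

The networks we construct are very large, and we have not optimized the factors 720 and 5000. We have not treated directed graphs, inter-option coupling, or more than two options.

## Appendix

### A. Proof of Theorem V.1

Write $m_j=\mathbb E\mathbf x^j$ and
$$\phi(x)=xg(x)-x^2=\sum_{j\ge0}\frac{x^{2j+4}}{2j+3}.$$
The first inequality in (4) gives
$$m_4/3\le\mathbb E\phi(\mathbf x)\le\varepsilon m_2.\tag{6}$$

*Lower bounds on $m_2$.* Subtract both sides of the inequality in (5) from $1/(1+s)$ and multiply by $1+s$. This gives
$$\mathbb E\,\frac{\mathbf x^2}{1+s(1-\mathbf x^2)}\ge\frac\varepsilon{r+s}.\tag{7}$$
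Let $\rho=(1+s)/(r+s)$. By (3) and $r>1$, we have $\rho\ge\max\{1/r,1/4\}$. Multiplying (7) by $1+s$ yields
$$m_2+\mathbb E\,\frac{s\mathbf x^4}{1+s(1-\mathbf x^2)}\ge\rho\varepsilon.\tag{8}$$

For $0<|x|<1$ put $Y=1/(1-x^2)$. Since $t/\log(1+t)$ is increasing,
$$\frac s{1+s(1-x^2)}\le\min\{s,Y\}\le\frac{s\log(1+Y)}{\log(1+s)}.$$
Also,
$$\frac{3\phi(x)}{x^4}\ge\sum_{j\ge0}\frac{x^{2j}}{j+1}=\frac{Y\log Y}{Y-1}\ge\log Y+\frac1Y\ge\log(1+Y).$$
By (6) and (3), the expectation in (8) is therefore at most $3s\varepsilon m_2/\log(1+s)\le3r\eta m_2$. From (8) and (7), respectively, we obtain
$$m_2\ge\frac{\rho\varepsilon}{1+3r\eta},\qquad m_2\ge\frac\varepsilon{2r\chi}.\tag{9}$$

*Part A.* We have $\varepsilon\le\eta$ and $r\le5/4$, so (9) gives
$$\varepsilon/m_2\le r+3r^2\eta\le1+6\eta.$$
Together with $m_2^2\le m_4\le3\varepsilon m_2$, this proves the bounds on $m_2$ and on the kurtosis.

By (5), $(1+s)m_1=-\mathbb E[g(\mathbf x)-\mathbf x]$. The power series show that $|g(x)-x|\le|x|^3/3+\phi(x)$. Hence
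$$|m_1|\le\tfrac13\sqrt{m_2m_4}+\varepsilon m_2\le\big(\sqrt{\varepsilon/3}+\varepsilon\big)m_2\le\sqrt{2\varepsilon}\,m_2.$$

Following the fourth-moment method of [9], [10], let
$$P(t)=2t+3t^2-t^4=t(t+1)^2(2-t).$$
This polynomial is nonpositive for $t\le0$. Its maximum is $(9+6\sqrt3)/4=3/(4p_*)$, attained at $t=(1+\sqrt3)/2$. Therefore
$$\frac3{4p_*}\,\mathbb P(\pm\mathbf x>0)\ge\mathbb EP\Big(\frac{\pm\mathbf x}{\sqrt{2\varepsilon}}\Big)\ge-2m_2+\frac{3m_2}{2\varepsilon}-\frac{3m_2}{4\varepsilon}\ge\frac{3m_2}{4\varepsilon}(1-3\varepsilon).$$
This proves part A.

*Part B.* If $\varepsilon\le1/4$, then $1/\chi\le1/\eta$. Part A gives
$$\mu\ge\frac{p_*}{28}\min\{1,1/\eta\}\ge\frac{p_*}{56}\Psi\ge\frac\Psi{720}.$$

If $\varepsilon>1/4$, then $\varepsilon/r>1/5$. By (9), $m_2\ge\min\{1,1/\eta\}/80$ and $m_2\ge1/(10\chi)$, so $\Psi\le90m_2$. The vector $\mathbf z=g(\mathbf x)+s\mathbf x=(M+sI)\mathbf x$ has mean zero and the same signs as $\mathbf x$. Its entries satisfy $sx_i^2\le|z_i|\le4s$. Thus
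$$sm_2\le\mathbb E|\mathbf z|=2\,\mathbb E\max\{\pm\mathbf z,0\}\le8s\,\mathbb P(\pm\mathbf x>0),$$
and $\mu\ge\Psi/720$. ∎

### B. Networks Built from Permutations

Let $n\ge4$. For $\boldsymbol\xi\in\mathbb R^{\mathfrak S_n}$ define $(L_\sigma\boldsymbol\xi)(\pi)=\boldsymbol\xi(\sigma\pi)$. A matrix $Q$ indexed by $\mathfrak S_n$ is *invariant* if $Q(\pi\tau,\sigma\tau)=Q(\pi,\sigma)$ for all $\pi,\sigma,\tau$. Equivalently, $Q$ is a linear combination of the $L_\sigma$. A *template* is a symmetric invariant matrix whose entries are all negative.

**Lemma A.1 (From Templates to Graphs).** *Let $M_0$ be a template with largest eigenvalue $r>0$ and row sums $-s_0$. For all large $h$ there are transitive networks on $\mathfrak S_n\times\mathbb Z_2^h$ with the following properties at $u=ru_d$, as $h\to\infty$.*

1. *The spectral ratio tends to $s_0/r$.*
2. *The space $F\cong\mathbb R^{\mathfrak S_n}$ of vectors that depend only on the first coordinate is preserved by $M$. The restriction $M|_F$ is invariant, $M|_F\to M_0$, and the operator norm of $M|_{F^\perp}$ tends to zero.*
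3. *If $g(\mathbf x_0)=M_0\mathbf x_0$ and $D(\mathbf x_0)\succ M_0$, then (2) has exponentially stable equilibria in $F$ that tend to $\mathbf x_0$.*

*Proof.* Write $H=\mathbb Z_2^h$. Choose $c>0$ so that $\omega(\pi\sigma^{-1}):=-cM_0(\pi,\sigma)$ takes values in $(0,1]$. For each pair $\{\tau,\tau^{-1}\}$, form a set $T_\tau=T_{\tau^{-1}}$ by including each nonzero element of $H$ independently with probability $\omega(\tau)$.

For each character $\psi$ of $H$, Hoeffding's inequality shows that $\sum_{t\in T_\tau}\psi(t)$ is within $|H|^{2/3}$ of its mean, except with probability at most $2e^{-2|H|^{1/3}}$. For large $h$ we can fix sets for which this holds for all $\tau$ and $\psi$. The mean is $\omega(\tau)(|H|-1)$ for the trivial character and $-\omega(\tau)$ otherwise.

Join $(\pi,t)$ to $(\sigma,t')$ when $t+t'\in T_{\pi\sigma^{-1}}$. This is an undirected Cayley graph without loops. On vectors of the form $\boldsymbol\xi(\pi)\psi(t)$, its adjacency matrix acts through the matrix with entries $\sum_{t\in T_{\pi\sigma^{-1}}}\psi(t)$. Hence $A/(c|H|)$ tends to $-M_0$ on $F$ and to zero on $F^\perp$.

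The positive matrix $-M_0$ has simple largest eigenvalue $s_0$ and least eigenvalue $-r$. So the graph is connected for large $h$, with $k\sim c|H|s_0$ and $\lambda_{min}\sim-c|H|r$. In particular, Assumption 1 holds. Since
$$M=r\,\frac{\alpha I+\gamma A}{\alpha+\gamma\lambda_{min}},$$
claims 1 and 2 follow.

For claim 3, the implicit function theorem in $F$ gives equilibria $\mathbf x\to\mathbf x_0$. The matrix $D(\mathbf x)-M$ preserves $F$ and $F^\perp$. It is positive definite on $F$ by continuity, and on $F^\perp$ because $D\succeq I$. ∎

We build templates from the following vectors. For $\mathbf f\in\mathbb R^n$ let $\mathbf f^{(j)}(\pi)=f_{\pi(j)}$. For $\mathbf y,\mathbf f\in\mathbf 1^\perp\subset\mathbb R^n$ let
$$(\mathbf y\otimes\mathbf f)(\pi)=\sum_jy_jf_{\pi(j)},$$
so that $\mathbf f^{(j)}=(\mathbf e_j-\mathbf 1/n)\otimes\mathbf f$. Let $U$ be the span of the vectors $\mathbf y\otimes\mathbf f$.

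The average of $f_{\pi(j)}f'_{\pi(l)}$ is $\langle\mathbf f,\mathbf f'\rangle/n$ if $j=l$, and $-\langle\mathbf f,\mathbf f'\rangle/(n(n-1))$ otherwise. Therefore
$$\mathbb E[(\mathbf y\otimes\mathbf f)(\mathbf y'\otimes\mathbf f')]=\frac{\langle\mathbf y,\mathbf y'\rangle\langle\mathbf f,\mathbf f'\rangle}{n-1}.\tag{10}$$
If $y_1=y_1'=0$, we can condition on $\pi(1)$, center $\mathbf f$ and $\mathbf f'$ on the remaining $n-1$ symbols, and apply (10) there:
$$\mathbb E[(\mathbf y\otimes\mathbf f)(\mathbf y'\otimes\mathbf f')\mid\pi(1)=i]=\frac{\langle\mathbf y,\mathbf y'\rangle}{n-2}\Big(\langle\mathbf f,\mathbf f'\rangle-\frac n{n-1}f_if_i'\Big).\tag{11}$$

By (10), $U$ is a tensor product of two copies of $\mathbf 1^\perp$. Right translations permute the entries of $\mathbf y$, while $L_\sigma(\mathbf y\otimes\mathbf f)=\mathbf y\otimes(\mathbf f\circ\sigma)$. As $\dim U=(n-1)^2$, the space $U$ is the full isotypic component of the standard representation.

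For a symmetric operator $B$ on $\mathbf 1^\perp$, define $\widehat B(\mathbf y\otimes\mathbf f)=\mathbf y\otimes B\mathbf f$ and $\widehat B=0$ on $U^\perp$. Let $\Pi_{\mathbf w}$, $\Pi_1$ and $\Pi_{\rm sgn}$ be the orthogonal projections onto
$$W_{\mathbf w}=\{\mathbf y\otimes\mathbf w:\mathbf y\in\mathbf 1^\perp\},$$
onto the constants, and onto the sign character. These four matrices are symmetric and invariant.

### C. Proof of Theorem IV.2

Repeating every entry of $\mathbf w$ equally often preserves its histogram, so we may take $n$ large. Let $\mathbf x_0=\mathbf w^{(1)}$ and decompose
$$g(\mathbf w)=r_0\mathbf w+\mathbf z+\bar g\mathbf 1,\qquad \mathbf z\perp\mathbf w,\ \mathbf z\perp\mathbf 1.$$
By hypothesis $r_0<r$. Put $B=(\mathbf z\mathbf w^T+\mathbf w\mathbf z^T)/\|\mathbf w\|^2$ and
$$M_1=r_0\Pi_{\mathbf w}+r\Pi_{\rm sgn}+\widehat B-\Lambda(I-\Pi_{\mathbf w}-\Pi_{\rm sgn}).$$
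For every $\Lambda$ we have $M_1\mathbf x_0=g(\mathbf x_0)-\bar g\mathbf 1$.

*Stability.* We first show that the quadratic form of $D(\mathbf x_0)-M_1$ is positive definite on
$$W=W_{\mathbf w}\oplus\mathbb R\,\mathrm{sgn}=\mathbb R\mathbf x_0\oplus\{\mathbf y\otimes\mathbf w:y_1=0\}\oplus\mathbb R\,\mathrm{sgn}.$$
Neither $\widehat B$ nor the term with $\Lambda$ contributes to the form on $W$. Vectors in the second summand have mean zero given $\pi(1)$, and $\mathrm{sgn}$ has mean zero given any two values of $\pi$. So the three summands are orthogonal for the form.

On $\mathbf x_0$ the averaged form equals $\mathbb E[\mathbf w^2g'(\mathbf w)-\mathbf wg(\mathbf w)]>0$. On $\mathrm{sgn}$ it equals $\mathbb Eg'(\mathbf w)-r>0$. For nonzero $\boldsymbol\xi$ in the second summand, (10) and (11) give
$$\frac{\mathbb E[g'(\mathbf x_0)\boldsymbol\xi^2]}{\mathbb E\boldsymbol\xi^2}=\frac{n-1}{n-2}\,\mathbb E\Big[g'(\mathbf w)\Big(1-\frac{\mathbf w^2}{(n-1)\mathbb E\mathbf w^2}\Big)\Big].$$
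This tends to $\mathbb Eg'(\mathbf w)>r_0$ as $n\to\infty$. Fix $n$ so that it exceeds $r_0$.

A form that is positive definite on a subspace becomes positive definite everywhere when a large multiple of the complementary projection is added. Hence $D(\mathbf x_0)\succ M_1$ for large $\Lambda$. For the same reason, $rI\succ M_1$ on $\mathrm{sgn}^\perp$ for large $\Lambda$, so the largest eigenvalue of $M_1$ is $r$. Fix such a $\Lambda$.

*The template.* For small $t>0$, the matrix $M_0=M_1-\Pi_1/t$ is a template with largest eigenvalue $r$. The equation $g(\mathbf x)=M_0\mathbf x$ is equivalent to
$$g(\mathbf x)=M_1\mathbf x+\nu\mathbf 1,\qquad \mathbb E\mathbf x=-t\nu.$$
At $t=0$ this system has the solution $(\mathbf x_0,\bar g)$. Its linearization there is nonsingular, because $(D-M_1)\boldsymbol\xi\in\mathbb R\mathbf 1$ and $\mathbb E\boldsymbol\xi=0$ imply $\boldsymbol\xi^T(D-M_1)\boldsymbol\xi=0$.

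We obtain solutions $\mathbf x_t\to\mathbf x_0$ with $D(\mathbf x_t)\succ M_1\succeq M_0$. Fix $t$ small and apply Lemma A.1. ∎

### D. Proof of Theorem V.2

Let $\mathbf f$ be an onset pattern, and let $W$ be the eigenspace of $\lambda_{min}$. Dividing $g(\mathbf x)=M\mathbf x$ by $\sqrt\varepsilon$ and passing to the limit shows that $\mathbf f\in W\subset\mathbf 1^\perp$. Together with Theorem V.1, this proves part A.

For $\boldsymbol\xi\in W$, equilibrium and stability give
$$\mathbb E[\boldsymbol\xi(g(\mathbf x)-r\mathbf x)]=0,\qquad \mathbb E[\boldsymbol\xi^2(g'(\mathbf x)-r)]\ge0.$$
Divide by $\varepsilon^{3/2}$ and $\varepsilon$, respectively. In the limit,
$$\mathbb E[\boldsymbol\xi(\mathbf f^3/3-\mathbf f)]=0,\qquad \mathbb E[\boldsymbol\xi^2(\mathbf f^2-1)]\ge0.$$
So $\mathbf f$ is a nonzero critical point, with positive semidefinite Hessian, of the function $V(\mathbf f)=\mathbb E[\mathbf f^4/12-\mathbf f^2/2]$ on $W$. For part B we construct a network on which all such points can be listed.

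*The network.* Normalize $\mathbb E\mathbf w^2=1$ and put $\kappa=\mathbb E\mathbf w^4<3$. The quartic $\mathbb E(\mathbf y\otimes\mathbf w)^4$ is symmetric in the entries of $\mathbf y$. Expanding it in power sums gives, on $\mathbf 1^\perp$,
$$\mathbb E(\mathbf y\otimes\mathbf w)^4=c_1\|\mathbf y\|^4-c_2\sum_jy_j^4.$$
The two forms on the right are linearly independent for $n\ge4$, so $c_1$ and $c_2$ depend continuously on $\mathbf w$.

Repeat the entries of $\mathbf w$, so that $n\to\infty$. Evaluating at $\mathbf e_1-\mathbf 1/n$ and at $\mathbf e_1-\mathbf e_2$ gives
$$\kappa=(1+o(1))c_1-(1+o(1))c_2,\qquad 2\kappa+6+o(1)=4c_1-2c_2.$$
Thus $c_2\to3-\kappa$. Fix $n$ with $c_2>0$.

Apply Lemma A.1 with $r=1$ to $M_0=\Pi_{\mathbf w}-s_0\Pi_1$, which is a template for large $s_0$. The restriction $M|_F$ is a symmetric linear combination of the $L_\sigma$. It therefore acts on $U$ as $\widehat{B_h}$, where $B_h\to\mathbf w\mathbf w^T/\|\mathbf w\|^2$. The eigenvalues of $M$ on the orthogonal complement of $U$ are at most $o(1)$.

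For large $h$ it follows that $W=W_{\mathbf w'}$, where $\mathbf w'\to\mathbf w$ is the top eigenvector of $B_h$. Fix $h$ so that $\mathbf w'$ is entrywise within $\delta$ of $\mathbf w$ and still has $c_2>0$.

*The critical points.* Write $\mathbf f=\mathbf y\otimes\mathbf w'$. Then $V$ is a function of $\|\mathbf y\|^2$ minus $\frac{c_2}{12}\sum_jy_j^4$. Criticality says that all $y_j$ are roots of one cubic $R(t)=t^3-\lambda t-\lambda'$. The Hessian condition gives
$$\sum_jR'(y_j)\zeta_j^2\le0\quad\text{for all }\boldsymbol\zeta\perp\mathbf y,\mathbf 1.\tag{12}$$

Taking $\boldsymbol\zeta=\mathbf e_i-\mathbf e_j$ shows that $R'\le0$ at any value repeated in $\mathbf y$. Since $\mathbf y$ is nonconstant, $R$ has at least two distinct real roots, and exactly one of them has $R'\le0$. So at most one value is repeated.

Suppose $\mathbf y$ takes three values. The three roots sum to zero, and so do the $n\ge4$ entries of $\mathbf y$. The repeated value is therefore zero, and after reordering $\mathbf y=(t,-t,0,\dots,0)$. For $\boldsymbol\zeta=(1,1,-\frac2{n-2},\dots,-\frac2{n-2})$, the left side of (12) is $4t^2-4t^2/(n-2)>0$, a contradiction.

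Hence $\mathbf y$ takes two values, one of them only once. It is a multiple of some $\mathbf e_j-\mathbf 1/n$, and $\mathbf f$ is a multiple of $\mathbf w'^{(j)}$. ∎

### E. Proof of Theorem V.3

If $\Psi>10^{-4}$, take a complete bipartite graph $K_{k,k}$ with $k$ large. Its spectral ratio is 1. Assign opinions $\pm b$ to the two sides, where $b>0$ solves $g(b)=rb$. This equilibrium is exponentially stable because $g'(b)>r$, and $\mu=1/2\le5000\Psi$.

Assume from now on that $\Psi\le10^{-4}$. Then $\chi\ge10^4$, $\chi\Psi\ge1$, and $\varepsilon\chi\Psi=\varepsilon+\log(1+\chi)$.

*Step 1: Parameters.* Put $\theta=r\chi/34$ and define $b\in(1/2,1)$ by $g'(b)=1+\theta/2$. Let
$$\ell=\frac{g(b)}b,\qquad n=\Big\lfloor\frac\theta{5\varepsilon}\Big\rfloor,\qquad q=\Big\lceil\frac{8r\ell}{\varepsilon^2}\Big\rceil.$$
Since $g(b)=\frac12\log\big((1+b)^2g'(b)\big)$,
$$\ell\le\log(4+2\theta)\le\log(r\chi)\le\varepsilon\chi\Psi.$$
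It follows that $q+2\le11r\chi\Psi/\varepsilon$. Also $n\ge r\chi/(340\varepsilon)\ge4$. Therefore
$$(q+2)/n\le3740\Psi<1/2.\tag{13}$$

*Step 2: One extremist and $q$ moderates.* For $a\in(0,1)$ let $\mathbf w_+=(b,a,\dots,a)\in\mathbb R^{q+1}$, indexed by $0,\dots,q$. Define a symmetric matrix $C$ by
$$\mathbf f^TC\mathbf f=\ell f_0^2+\frac{g(a)}a\sum_{j=1}^qf_j^2-\frac{2\ell}q\sum_{j=1}^q\Big(f_0-\frac baf_j\Big)^2.$$
Its off-diagonal entries are nonnegative, and
$$C\mathbf w_+=g(\mathbf w_+),\qquad C\preceq\operatorname{diag}\big(g(\mathbf w_+)/\mathbf w_+\big)\prec D(\mathbf w_+).$$

The inequality $(x-z)^2\ge x^2/2-z^2$ gives
$$\lambda_{max}(C)\le\frac{g(a)}a+\frac{2\ell}{qa^2}.$$
At $a_0=\sqrt{\varepsilon/(2r)}$, the first term is at most $g'(a_0)\le1+\varepsilon/2$ and the second is at most $\varepsilon/2$. As $a\to1$, $\lambda_{max}(C)\to\infty$. We can therefore fix $a\in[a_0,1)$ with $\lambda_{max}(C)=r$.

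For $j\ge1$ we then have $1-\varepsilon/2\le C_{jj}\le r$. Since $1/a\le2r/\varepsilon$, the absolute row sums of $C$ are at most
$$3\ell/a+r\le7r\chi\Psi<\theta.\tag{14}$$

*Step 3: A weighted network on $n$ nodes.* Let $\Theta=\frac12\operatorname{diag}(3\theta\mathbf 1-C\mathbf 1)$. Its diagonal entries exceed $\theta$ by (14). With blocks of sizes $q+1$, $q+1$ and $n-2q-2\ge2$, set
$$B=-\begin{pmatrix}\Theta&\Theta+C&0\\ \Theta+C&\Theta&0\\0&0&3\theta I\end{pmatrix},\qquad \mathbf w=(\mathbf w_+,-\mathbf w_+,0).$$
On *odd* vectors $(\mathbf f,-\mathbf f,0)$, the matrix $B$ acts as $C$. On vectors $(\mathbf f,\mathbf f,0)$ it acts as $-(2\Theta+C)\prec0$, and on the last block it acts as $-3\theta I$. The matrix $D(\mathbf w)$ preserves these three subspaces. Thus
$$B\mathbf w=g(\mathbf w),\qquad D(\mathbf w)\succ B,\qquad \lambda_{max}(B)=r,$$
and the top eigenvectors of $B$ are odd.

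The matrix $K=-B-\theta I$ is symmetric and entrywise nonnegative, with row sums $2\theta$. By Birkhoff's theorem, $K\mathbf f=\sum_\sigma\nu_\sigma\,\mathbf f\circ\sigma$ for weights $\nu_\sigma\ge0$ of total mass $2\theta$. Since $K$ is symmetric, we may take $\nu_\sigma=\nu_{\sigma^{-1}}$. Put $\mathcal R=\sum_\sigma\nu_\sigma L_\sigma$.

*Step 4: A template.* Let $\mathcal L=\sum_\tau(I-L_\tau)$, summed over all transpositions. We use the following fact from [13]. On the isotypic component of a partition $\lambda$ of $n$, the matrix $\mathcal L$ is the scalar
$$\binom n2-\sum_{(i,j)\in\lambda}(j-i),$$
where $(i,j)$ runs over the boxes of the Young diagram, with row $i$ and column $j$. This scalar decreases as $\lambda$ increases in the dominance order.

The scalar is $0$ on the constants and $n$ on $U$. All remaining partitions are dominated by $(n-2,2)$. So $\mathcal L\succeq(2n-2)I$ on $U'=(\mathbb R\mathbf 1\oplus U)^\perp$.

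Let $\mathcal N=16^{I-\mathcal L/n}$. Its entries are positive, since the transpositions generate $\mathfrak S_n$, and it commutes with $\mathcal R$. It equals $16$ on the constants and $1$ on $U$, and it has norm at most $1/4$ on $U'$. Hence
$$M_0=-\theta I-\mathcal N\mathcal R$$
is a template, and
$$M_0\mathbf 1=-33\theta\mathbf 1,\qquad M_0=\widehat B\ \text{ on }U,\qquad M_0\preceq-\tfrac\theta2I\ \text{ on }U'.$$
Its largest eigenvalue is $r$, and $s_0/r=33\chi/34<\chi$. The vector $\mathbf x_0=\mathbf w^{(1)}$ satisfies $M_0\mathbf x_0=g(\mathbf x_0)$.

*Step 5: Stability.* Both $D=D(\mathbf x_0)$ and $M_0$ preserve the space $X=\{\mathbf f^{(1)}:\mathbf f\in\mathbb R^n\}$, and hence also $X^\perp$. On $X\cong\mathbb R^n$, the matrix $M_0$ acts as $B-30\theta\mathbf 1\mathbf 1^T/n\prec D(\mathbf w)$.

A vector in $X^\perp$ has the form $\boldsymbol\xi=\boldsymbol\xi_0+\boldsymbol\xi'$, where $\boldsymbol\xi'\in U'$ and $\boldsymbol\xi_0=\sum_m\mathbf y_m\otimes\mathbf f_m$. Here the $\mathbf y_m$ are orthonormal and have first entry zero.

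Let $T$ be the event that $\pi(1)$ is one of the two extremist indices, and let $1_T$ be its indicator. By (11) and (10),
$$\mathbb E[1_T\boldsymbol\xi_0^2]\ge\frac1{n(n-2)}\Big(2-\frac n{n-1}\Big)\sum_m\|\mathbf f_m\|^2=\frac1n\mathbb E\boldsymbol\xi_0^2.$$
Entrywise, we have $g'(\mathbf x_0)\ge1+\frac\theta21_T$ and $\boldsymbol\xi_0^2\le2\boldsymbol\xi^2+2\boldsymbol\xi'^2$. Therefore
$$\begin{aligned}
\mathbb E[\boldsymbol\xi\,(D-M_0)\boldsymbol\xi]
&\ge\mathbb E\boldsymbol\xi'^2-\varepsilon\,\mathbb E\boldsymbol\xi_0^2+\frac\theta2\,\mathbb E[1_T\boldsymbol\xi^2+\boldsymbol\xi'^2]\\
&\ge\mathbb E\boldsymbol\xi'^2+\Big(\frac\theta{4n}-\varepsilon\Big)\mathbb E\boldsymbol\xi_0^2.
\end{aligned}$$
Since $\theta\ge5\varepsilon n$, we conclude that $D\succ M_0$.

*Step 6: Removing the neutral agents.* Let $\boldsymbol\zeta\in\mathbf 1^\perp\subset\mathbb R^n$ be supported on the last block and equal to 1 at all but one of its indices. Put $B'=\boldsymbol\zeta\mathbf w^T+\mathbf w\boldsymbol\zeta^T$.

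As $\boldsymbol\zeta$ is orthogonal to all odd vectors, the quadratic form of $\widehat{B'}$ vanishes on the top eigenspace of $M_0$. Hence $\lambda_{max}(M_0+t\widehat{B'})=r+O(t^2)$. Rescaling gives, for small $t$, templates
$$M_t=M_0+t\widehat{B'}+O(t^2)$$
with largest eigenvalue exactly $r$ and with $s_0/r<\chi$.

We have $\widehat{B'}\mathbf x_0=\|\mathbf w\|^2\boldsymbol\zeta^{(1)}$ and $(D-M_0)\boldsymbol\zeta^{(1)}=(1+3\theta)\boldsymbol\zeta^{(1)}$. The implicit function theorem gives solutions of $g(\mathbf x_t)=M_t\mathbf x_t$ with $D(\mathbf x_t)\succ M_t$ and
$$\mathbf x_t=\mathbf x_0+\frac{t\|\mathbf w\|^2}{1+3\theta}\boldsymbol\zeta^{(1)}+O(t^2).$$
For small $t>0$, no entry of $\mathbf x_t$ vanishes, and the proportion of negative entries is $(q+2)/n$. Lemma A.1 and (13) complete the proof. ∎
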